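\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}
\usepackage{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Lower bounds for reshuffled momentum]{Reshuffled momentum with a regular schedule is essentially no faster than the better of SGD and full batch Nesterov}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove lower bounds for momentum methods applied, with random reshuffling and any fixed batch size, to an average of convex $L$-smooth functions. The methods have one momentum vector and predetermined, time dependent coefficients, with learning rates of order at most $1/L$. We assume that the schedule is regular: the logarithms of its coefficients have small total variation, and it is either well damped (for example, the momentum parameter is fixed) or has a steady tail (for example, it is constant or follows the usual power laws). After $T$ gradient evaluations in $K$ epochs, the worst case expected error of the last iterate is then at least
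\[
c\,T^{-\varepsilon}\min\Big\{\frac{LD^2}{K^2},\ \frac{LD^2}{T}+\frac{\sigma D}{\sqrt T}\Big\}
\]
for every $\varepsilon>0$. Here $D$ bounds the initial distance and $\sigma^2$ bounds the gradient variance at the minimizer. The two terms are the rates of full batch Nesterov and of SGD with replacement, so no such schedule improves on both by a power of $T$. For well damped schedules, the part of the bound involving $\sigma$ also holds for every fixed weighted average of the iterates. The hard functions are not quadratic, and their dimension is polynomial in $T$.
\end{abstract}
\maketitle

\section{Introduction}

Laborde and Oberman \cite{LO} obtained accelerated stochastic algorithms by discretizing the ODE system behind Nesterov's method with a decreasing time step. Their analysis requires unbiased gradients of bounded variance, and they left finite sums for future work. Under bounded variance the optimal rate is known \cite{Lan}. For finite sums there are two reasons to hope for more. The data are normally reshuffled, so that the sampling errors cancel over each epoch. Also, variance reduction shows that much faster rates exist.

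This paper asks whether momentum, with a well chosen batch size and learning rate schedule, can exploit the cancellation. For a large class of schedules we show that it cannot in the worst case: up to a factor $T^{\varepsilon}$, one does as well by choosing the better of two classical algorithms.

\subsubsection*{Notation:}
An \emph{instance} consists of convex $L$-smooth functions $f_1,\dots,f_n$ on a Euclidean space and an initial point $y_0$. We require $f=\frac1n\sum_if_i$ to have a minimizer $x_*$ with $|y_0-x_*|\le D$, and write
\[
f^*=f(x_*),\qquad \sigma_*^2=\frac1n\sum_i|\nabla f_i(x_*)|^2 .
\]
The case $\sigma_*=0$ is called interpolation.

\subsection{Stochastic gradient descent with reshuffling}
Concatenate independent uniform permutations of $\{1,\dots,n\}$, called epochs. Given a batch size $B$, step $k$ takes entries $kB+1,\dots,(k+1)B$ of this sequence, and $\widehat g_k$ is the average of the corresponding gradients at the current point $y_k$. A run of $N$ steps uses
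\[
T=BN \text{ gradients},\qquad K=\lceil T/n\rceil \text{ epochs}.
\]
Table~\ref{tab} lists some known rates. The first two are our baselines. Variance reduction can beat both by a large factor. For instance, when $\sigma_*=0$ and $K=n$, both baselines give $LD^2/n^2$, and variance reduction gives $LD^2/n^3$.

\begin{table}[h]
\caption{Expected error for convex $L$-smooth terms, up to constants. The first four rows are upper bounds for a suitable output point.}
\label{tab}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|}
\hline
SGD with replacement \cite{GG} & $LD^2/T+\sigma_*D/\sqrt T$\\ \hline
Full batch Nesterov \cite{Nes} & $LD^2/K^2$\\ \hline
Reshuffled SGD, constant rate \cite{MKR} & $LD^2/K+(L\sigma_*^2D^4/(nK^2))^{1/3}$\\ \hline
Variance reduction, $K\gtrsim\log n$ \cite{AZ,LLZ} & $LD^2/(nK^2)$\\ \hline
Reshuffled momentum, regular schedule & at least $T^{-\varepsilon}\times$ the smaller of rows 1 and 2\\ \hline
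\end{tabular}
\end{table}

\subsection{Nesterov's method and its schedules}
We study the iteration
\begin{equation}\label{M}\tag{MSGD}
p_{k+1}=(1-q_k)p_k+\frac{b_k}{L}\widehat g_k,\qquad
y_{k+1}=y_k-\frac{a_k}{L}\widehat g_k-p_{k+1},\qquad p_0=0 .
\end{equation}
The learning rates $a_k,b_k$ and the friction $q_k$ lie in $[0,1]$. They are deterministic, and may depend on $n,B,N,L,D$ and the noise level. Any other constant bound on $a_k,b_k$ reduces to this one by considering functions with a smaller $L$.

SGD is the case $b\equiv0$, in which we set $q\equiv1$. The heavy ball method is $a\equiv0$. The three parameter iteration of \cite{LO},
\[
x_{k+1}=y_k-\frac{\alpha_k}{L}\widehat g_k,\qquad
y_{k+1}=x_{k+1}+\beta_k(x_{k+1}-x_k)+\gamma_k(y_k-x_k),
\]
becomes \eqref{M} with $p_k=x_k-y_k$ and $(a_k,b_k,q_k)=(\alpha_k,\alpha_k\beta_k,1-\beta_k-\gamma_k)$. Nesterov's method is its special case $\gamma_k=0$.

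Solving the recursion gives
\begin{equation}\label{H}
y_t=y_0-\frac1L\sum_{j<t}H_{tj}\widehat g_j,\qquad
H_{tj}=a_j+b_j\sum_{k=j}^{t-1}\prod_{i=j+1}^k(1-q_i).
\end{equation}
The \emph{output} is $\bar y=\sum_{t=0}^N\pi_ty_t$, for a deterministic probability vector $\pi$. The last iterate is the case $\pi_N=1$. Define the weight of step $j$, and the total weight, by
\[
W_j=\sum_{t>j}\pi_tH_{tj},\qquad S=\sum_{j<N}W_j .
\]
We write $W(I)=\sum_{j\in I}W_j$. Finally, let
\[
d_k=\min\Big\{a_k+q_k,\ \frac{b_k+a_kq_k}{a_k+q_k}\Big\},\qquad Q=\max_{k}\frac{W_k}{d_k},
\]
with $d_k=0$ if $a_k=q_k=0$, and $0/0=0$. Roughly, $d_k$ is the rate at which the iteration forgets its state on a quadratic of curvature comparable to $L$, and $Q$ is the largest weight of one relaxation time.

\begin{definition}\label{def}
Fix $A\ge2$. The schedule is \emph{tame} if each of the sequences $\mathsf c=a,b,q$ either vanishes identically, or takes values in $[T^{-A},1]$ and satisfies $\sum_k|\log(\mathsf c_k/\mathsf c_{k-1})|\le A\log T$. A tame schedule
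\begin{itemize}
\item is \emph{well damped} if $Q\le A(K^2+S^{1-1/A})$;
\item has a \emph{steady tail} if the output is the last iterate, $\sum_{j\ge N/2}W_j\ge S/(A\log T)$, and each nonzero sequence satisfies $|\log(\mathsf c_k/\mathsf c_{k-1})|\le A/N$ for $k\ge N/2$.
\end{itemize}
It is \emph{regular} if it has at least one of these two properties.
\end{definition}

Sequences which are bounded below by a power of $T$ and have a bounded number of monotone pieces are tame, for a suitable $A$. This allows warm-up, and step, cosine, linear or polynomial decay. If $q_k\ge q_{\min}$ for all $k$, then $W_k\le a_k+b_k/q_{\min}$, and so $Q\le2/q_{\min}^2$. Hence tame learning rates with a fixed momentum parameter below one, or with $q_k\ge1/K$, are well damped for every output.

Constant tame coefficients have a steady tail, however close the momentum is to one. So do tame power laws
\[
a_k\propto(k+k_0)^{-\alpha},\qquad b_k\propto(k+k_0)^{-\beta},\qquad q_k=\frac{c}{k+k_0},
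\]
with $0\le\alpha\le1$, $0\le\beta\le2$ and $c>1$. Indeed $W_j\lesssim a_j+b_j\min\{j+k_0,N\}$, with a matching lower bound on $[N/2,3N/4]$. Nesterov's method with a constant step behaves like $(\alpha,\beta,c)=(0,0,3)$. The convex and strongly convex algorithms of \cite{LO} behave like $(\frac34,\frac32,\frac32)$ and $(1,2,5)$.

\subsection{Lower bounds for the last iterate and for averages}
In both theorems, $n,B,N,L,D$ are arbitrary, $\varepsilon\in(0,1]$, and $c>0$ depends only on $A$ and $\varepsilon$.

\begin{theorem}[Noise at the minimizer]\label{thm1}
For every regular schedule and every $\sigma>0$, there is an instance with $\sigma_*\le\sigma$ such that
\[
\E[f(\bar y)-f^*]\ge c\,T^{-\varepsilon}\min\Big\{\frac{LD^2}{K^2},\frac{\sigma D}{\sqrt T}\Big\}.
\]
\end{theorem}

\begin{theorem}[Interpolation]\label{thm2}
Let the output be the last iterate. Suppose that the schedule is regular, or that it is tame and $b_k\le A(a_k+q_k)$ for all $k$. Then there is an instance with $\sigma_*=0$ such that
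\[
\E[f(y_N)-f^*]\ge c\,T^{-\varepsilon}\min\Big\{\frac{LD^2}{K^2},\frac{LD^2}{T}\Big\}.
\]
\end{theorem}

The larger of the two bounds gives the one in the abstract. The condition $b_k\le A(a_k+q_k)$ holds for Nesterov's method and for the family of \cite{LO} whenever $\beta_k\le1$. For these methods Theorem~\ref{thm2} therefore covers every tame schedule.

The instance depends on the schedule and on $N$. Its dimension is polynomial in $T$, with an exponent depending on $A$ and $\varepsilon$. We do not treat adaptive coefficients, several momentum vectors, or schedules which are not tame. We also do not know whether Theorem~\ref{thm1} holds for tame schedules which are neither well damped nor have a steady tail.

\subsection{Outline of our approach}
Here is the heuristic, with $L=D=1$. A method with total weight $S$ has error at least of order $1/S$, even without noise. With independent samples, noise in a flat direction moves the output by $\sigma S/\sqrt T$. A curvature $1/S$ turns this into an error $\sigma^2S/T$, and balancing the two errors gives $\sigma/\sqrt T$. Reshuffling defeats this argument, because the noise sums to zero over an epoch.

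We put the noise in a few stiff directions $\zeta$ instead. The method responds to a force in these directions in some number $m$ of steps. If $m$ is longer than an epoch, the run contains only $K$ response times, and $S\lesssim K^2$. If $m$ is much shorter, then $\zeta$ does not see the cancellation, and it enters a new cell of a fine lattice every $m$ steps.

To each cell we attach its own flat coordinate, which is pushed when $\zeta$ first arrives. Pushes from different cells are orthogonal, so they cannot cancel at the end of the epoch. We choose their size so that the function stays convex and the motion of $\zeta$ is hardly disturbed. They still add up to a displacement of nearly $\sigma S/\sqrt T$. For interpolation, noise of variance nearly $1/S$ can be switched off near the minimizer without losing convexity. This gives an error of nearly $1/T$.

\subsection{Other related work}
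Reshuffled SGD eventually beats sampling with replacement \cite{HS,MKR}, and Liu \cite{Liu} compares the two for smooth convex sums. Lower bounds are given in \cite{SS20,SS21,CLY,Liu}. The closest to ours is that of Safran and Shamir \cite{SS21}, who show that reshuffling does not help until the number of epochs exceeds the condition number. Cha, Lee and Yun \cite{CLY} also treat weighted averages. These lower bounds concern a constant learning rate without momentum. Upper bounds for reshuffling with momentum appear in \cite{TSN,QMM}. We are not aware of a published lower bound for reshuffling that covers both momentum and decreasing learning rates.

Classical momentum can fail on quadratic finite sums \cite{Kid,AR}. With independent samples, suitable variants do accelerate least squares \cite{Jain}, generalized linear models \cite{CDF}, and sums with correlated gradients \cite{Her}. The lower bound of \cite{WS} covers general smooth losses, but not repeated passes over a given data set. Arjevani \cite{Arj} studies methods which do not know the sampled index.

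A minimum of two baseline rates also arises in distributed optimization \cite{WBSS}. Large families of directions, activated by the data, are used in generalization lower bounds such as \cite{AKL}. Lemma~\ref{huber} is the usual Huber example \cite{DT}.

\paragraph{\textbf{Organization:}}
Section~\ref{s2} reduces both theorems to one proposition. Sections~\ref{s3} and~\ref{s4} describe a stiff coordinate driven by reshuffled noise. Section~\ref{s5} constructs the hard sum, and Section~\ref{s6} completes the proof.

\section{Reduction to large total weight}\label{s2}

By scaling we take $L=D=1$. Put
\[
\tau=T^{-\varepsilon/(200A)},\qquad r=\lceil600A/\varepsilon\rceil,\qquad\text{so that }\tau^r\le T^{-3}.
\]
The constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $A$ and $\varepsilon$. The notation $o(1)$ refers to $T\to\infty$.

\begin{lemma}\label{huber}
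There is an instance with $f_1=\dots=f_n$ and $f(\bar y)-f^*\ge1/(8S+8)$.
\end{lemma}

\begin{proof}
Let $g=1/(2S+2)$ and $y_0=1$. Let $f(x)=x^2/2$ for $|x|\le g$, and $f(x)=g|x|-g^2/2$ otherwise. Since $|f'|\le g$, \eqref{H} gives $\bar y\ge1-gS\ge1/2\ge g$. Thus $f(\bar y)\ge g/4$.
\end{proof}

Since $S\le N(N+3)/2$, the lemma proves both theorems for bounded $T$. From now on $T$ is large.

\begin{proposition}\label{main}
Suppose that $S\ge T^\varepsilon K^2$.
\begin{enumerate}
\item Under the hypotheses of Theorem~\ref{thm1}, some instance with $\sigma_*\le\sigma$ has expected error $\gtrsim\tau^{26}\sigma^2S/T$.
\item Under the hypotheses of Theorem~\ref{thm2}, if also $S\ge T^{1+\varepsilon}$, some instance with $\sigma_*=0$ has expected error $\gtrsim\tau^{124}/T$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorems~\ref{thm1} and~\ref{thm2}]
If a hypothesis on $S$ in Proposition~\ref{main} fails, apply Lemma~\ref{huber}. Otherwise part (2) gives Theorem~\ref{thm2}. For Theorem~\ref{thm1}, the larger of the errors in Lemma~\ref{huber} and in part (1) is at least their geometric mean, which is $\gtrsim\tau^{13}\sigma/\sqrt T$.
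\end{proof}

\section{Response of a stiff coordinate}\label{s3}

Consider \eqref{M} for a scalar variable with curvature $\kappa$ and input $F_k$:
\begin{equation}\label{lin}
p_{k+1}=(1-q_k)p_k+b_k(\kappa\zeta_k+F_k),\qquad
\zeta_{k+1}=\zeta_k-a_k(\kappa\zeta_k+F_k)-p_{k+1}.
\end{equation}
The contribution of $F_j$ to $\zeta_t$ is denoted by $-R(t,j)F_j$. Let $V_k$ be the sum of $|\log(\mathsf c_k/\mathsf c_{k-1})|$ over the nonzero sequences $\mathsf c=a,b,q$. Tameness gives $\sum_kV_k\le3A\log T$.

\subsection{Dissipation of a Lyapunov function}

\begin{lemma}\label{apriori}
Let $1/T\le\kappa\le1/10$ and $\zeta_0=p_0=0$. Then $|\zeta_k|+|p_k|\le T^C\max_j|F_j|$ for $k\le N$.
\end{lemma}

\begin{proof}
This is clear if $b\equiv0$. Otherwise, drop the index $k$ and put $\theta=1-q$, $\varrho=1-a\kappa$, $g=\kappa\zeta$ and
\[
\mathcal E=\kappa\zeta^2+\theta\kappa\zeta p+\frac{1+\varrho}{2b}p^2\ \asymp\ \kappa\zeta^2+\frac{p^2}b .
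\]
An unforced step is $p'=\theta p+bg$, $\zeta'=\varrho\zeta-p'$. Expanding gives
\[
\mathcal E'-\mathcal E=-(1-\varrho)\Big[(1+\varrho)\kappa\zeta^2-\frac{bg^2}2\Big]
-q\Big[\varrho\theta gp+\varrho bg^2+\frac{(1+\varrho)(1+\theta)}{2b}p^2-\kappa p'^2\Big].
\]
The first bracket is nonnegative since $b\kappa\le1$. So is the second, since $\varrho\ge0.9$, $|gp|\le\frac12(bg^2+p^2/b)$ and $\kappa p'^2\le\frac15(bg^2+p^2/b)$. Passing to the coefficients of the next step multiplies $\mathcal E$ by at most $e^{CV_{k+1}}$, and the input adds at most $C|F_k|$ to $\sqrt{\mathcal E}$. The claim follows from tameness.
\end{proof}

\subsection{Steady intervals}

\begin{definition}
An interval of steps $I=\{t_0,\dots,t_1\}$ is \emph{steady} if $\sum_{t_0<k\le t_1}V_k\le\tau^3$.
\end{definition}

Given such an interval, write $a,b,q$ for the coefficients at $t_0$. Throughout $I$ the coefficients equal these up to a factor $1+O(\tau^3)$. Since $S>0$, $a$ and $b$ are not both zero. Choose
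\[
\lambda\in\{\tau^{24},\tau^{48},\tau^{72},\tau^{96}\}
\]
so that one of $\sqrt{b\lambda}$, $a\lambda$, $q$ is at least $\tau^{-6}$ times each of the other two. This is possible because each of the three ratios lies in $(\tau^6,\tau^{-6})$ for at most one candidate. Define a response time $m$, a memory $M$ and a relaxation time $M_*$ as follows.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|c|}
\hline
Case & Dominant term & $m$ & $M$ & $M_*$\\ \hline
O (oscillation) & $\sqrt{b\lambda}$ & $1/\sqrt{b\lambda}$ & $\min\{|I|,M_*\}$ & $1/(q+a\lambda)$\\ \hline
G (gradient step) & $a\lambda$ & $1/(a\lambda)$ & $m$ & $1/(q+b/a)$\\ \hline
F (friction) & $q$ & $1/(\lambda(a+b/q))$ & $m$ & $m$\\ \hline
\end{tabular}
\end{center}
The value $M_*=\infty$ is allowed. SGD falls in case F. Inspection of the three cases gives
\begin{equation}\label{scales}
\tau^{-6}\lesssim m\le M_*\lesssim\frac1{\lambda d_k}\quad(k\in I),\qquad
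a+b\min\{m,1/q\}\lesssim\frac1{\lambda m}.
\end{equation}

\begin{lemma}\label{response}
Let $I$ be steady and $\kappa=\lambda\nu$ with $\nu\in[1,2]$. There are numbers $z_k=z_k(\nu)$, $k\in I$, with the following properties. Here $t_0\le j<t\le t_1+1$, sums are over $j$, and $\Pi(t,j)=\prod_{j<k<t}z_k$.
\begin{enumerate}
\item In case O,
\[
|z_k|=1-O(\tau^6/m),\qquad \arg z_k=(1+o(1))\sqrt\nu/m,\qquad \partial_\nu\arg z_k\asymp1/m .
\]
In cases G and F, $z_k=1-(1+o(1))\nu/m$ is real. In all cases $|z_k|\le1$, $\sum|\Pi(t,j)|\lesssim M$, and $|\Pi(t,j)|\gtrsim1$ for $t-j\le M$.
\item With $\omega=-i/\sqrt\nu$ in case O and $\omega=1$ otherwise,
\[
R(t,j)=\frac{\re(\omega\Pi(t,j))+E(t,j)}{\lambda m},\qquad
\sum E(t,j)^2\lesssim\tau^6M,\qquad \sum|E(t,j)|\lesssim M .
\]
\item Unforced solutions satisfy $|\zeta_t|\le T^Ce^{-c(t-t_0)/M_*}(|\zeta_{t_0}|+|p_{t_0}|)$.
\end{enumerate}
\end{lemma}

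\begin{proof}
We diagonalize each step and estimate the changes of basis. Dropping the index $k$, the eigenvalues of an unforced step are $1-x$, where
\begin{equation}\label{char}
(a\kappa-x)(q-x)+b\kappa(1-x)=0 .
\end{equation}
The roots $x$ have sum $q+a\kappa+b\kappa$ and product $\kappa(b+aq)$. The eigenvalues have product $(1-q)(1-a\kappa)$. For a root $x\ne q$, the step multiplies
\[
Z=\zeta+c_xp,\qquad c_x=\frac{1-q}{x-q},
\]
by $1-x$. In each case below, the distance between the roots is comparable to the larger modulus. Consequently they have bounded logarithmic derivatives with respect to $\log a$, $\log b$ and $\log q$. The response $R(\cdot,j)$ is the unforced solution with $\zeta_{j+1}=a_j+b_j$ and $p_{j+1}=-b_j$.

\emph{Case O.} Take the root $x=-i\sqrt{b\kappa}\,(1+O(\tau^6))$ and let $z=1-x$. Then $|z|^2=(1-q)(1-a\kappa)$, and the quadratic formula gives $\partial_\nu z=\frac i2\sqrt{b\lambda/\nu}\,(1+O(\tau^6))$. This proves (1).

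Since $c_x=i(1+O(\tau^6))/\sqrt{b\kappa}$, we have $|Z|\asymp|\zeta|+m|p|$ and $\zeta=\re Z+O(\tau^6)|Z|$. A change of coefficients therefore multiplies $Z$ by $1+O(V_k)$. The initial value for the response is $Z=-i\sqrt{b/\kappa}\,(1+O(\tau^6))$. Thus $|E|\lesssim\tau^3|\Pi|$, and (2) and (3) follow.

\emph{Case G.} The roots are $x_1=a\kappa(1+O(\tau^6))$ and $x_2=(q+b/a)(1+O(\tau^6))$. Let $z=1-x_1$, which gives (1). By \eqref{char}, $x_2-q=b\kappa(1-x_2)/(a\kappa-x_2)$. Hence $c_{x_1}\asymp1/(a\lambda)$ and $c_{x_2}\asymp a/b$, and a change of coefficients multiplies each by $1+O(V_k)$.

Put $\vartheta=b/(a^2\lambda)\le\tau^{12}$. Let $Z_1,Z_2$ be the two coordinates and $\|Z\|=|Z_1|+|Z_2|$. Then $|c_{x_1}p|\lesssim\vartheta\|Z\|$ and $|c_{x_2}p|\lesssim\|Z\|$. So a change of coefficients alters $Z_1$ by $O(\vartheta V_k)\|Z\|$ and $Z_2$ by $O(V_k)\|Z\|$. It follows that $\|Z\|$ decays at rate $c/M_*$, up to a constant factor, which proves (3).

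The response starts with $Z_1=a(1+O(\tau^3))$ and $\|Z\|\lesssim a$. Summing the changes of $Z_1$, and using $\zeta=Z_1-c_{x_1}p$, we get
\[
|E(t,j)|\lesssim\tau^3\Pi(t,j)+\vartheta e^{-c(t-j)/M_*}.
\]
Since $\vartheta M_*\le m$, this proves (2).

\emph{Case F.} The roots are $x_1=\kappa(a+b/q)(1+O(\tau^6))$ and $x_2=q(1+O(\tau^6))\le1$. Let $z=1-x_1$, which gives (1). Diagonalizing coordinates are
\[
Z_1=\zeta+c_{x_1}p,\qquad Z_2=\frac pq+\frac{b\kappa}{q((a+b)\kappa-x_2)}\,\zeta .
\]
Here $qc_{x_1}=-(1-q)(1+O(\tau^6))$, and the coefficient of $\zeta$ in $Z_2$ is $O(\tau^{12})$. A change of coefficients thus multiplies $(Z_1,Z_2)$ by a matrix $\mathrm{Id}+O(V_k)$, which proves (3).

The response starts with $Z_1=(a+b/q)(1+O(\tau^3))$ and $|Z_2|\lesssim a+b/q$. Also $\zeta=(1+O(\tau^{12}))Z_1+O(|Z_2|)$. Therefore
\[
|E(t,j)|\lesssim\tau^3\Pi(t,j)+e^{-cq(t-j)}.
\]
Since $1/q\lesssim\tau^6m$, this proves (2).

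In all cases, the factor $T^C$ in (3) bounds the condition number of the change of variables, by tameness.
\end{proof}

\section{Reshuffled noise}\label{s4}

Assign a pattern $e_i\in\{-1,1\}^r\cup\{0\}$ to each index $i\le n$, so that each sign vector occurs $\lfloor n/2^r\rfloor$ times and the remaining patterns are zero. Thus $\sum_ie_i=0$. Let $\xi_k\in\R^r$ be the average of the patterns sampled at step $k$. Fix $\nu_1,\dots,\nu_r\in[1,2]$, and let $\Pi_l,\omega_l$ be given by Lemma~\ref{response} with $\nu=\nu_l$.

\begin{lemma}\label{hoeff}
For a deterministic real sequence $(c_j)$, each $l\le r$ and $x>0$,
\[
\Prob\Big(\sqrt B\,\Big|\sum_jc_j\xi_{j,l}\Big|>x\Big(\sum_jc_j^2\Big)^{1/2}\Big)\le2e^{-x^2/4}.
\]
\end{lemma}

\begin{proof}
The entries of a random permutation are negatively associated \cite{JP}. In particular, the mean of a product of nonnegative functions of distinct entries, all increasing or all decreasing, is at most the product of the means. The values $\epsilon_1,\dots,\epsilon_n$ of coordinate $l$ in one epoch are centered and bounded by one. Separating positive and negative coefficients by the Cauchy--Schwarz inequality gives $\E\exp(\sum c_i'\epsilon_i)\le\exp(\sum c_i'^2)$ for real $c'_i$. Multiply over the epochs and apply Markov's inequality.
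\end{proof}

The next lemma says that a coordinate which responds within an epoch is as spread out as it would be with independent samples.

\begin{lemma}\label{small}
Let $I$ be steady, with $m\le M$ and $mB\le\tau^6n$. Put $M'=\lfloor M/2\rfloor$ and suppose that $[t-M',t)\subset I$. Given numbers $\alpha_l$, complex in case O and real otherwise, let
\[
X_l=\sqrt{B/M}\sum_{t-M'\le j<t}\re(\alpha_l\Pi_l(t,j))\,\xi_{j,l}.
\]
Let $X'$ be a random vector determined by the samples of the steps outside $[t-M',t)$. Then
\[
\Prob(|X-X'|_\infty\le x)\lesssim\prod_{l=1}^r\min\Big\{1,\ \tau^3+\frac x{|\alpha_l|}\Big\}+T^{-5}.
\]
\end{lemma}

\begin{proof}
Let $m'=\lfloor m/20\rfloor$. Cut $[t-M',t)$ into groups of $2m'$ steps, ignoring a remainder. There are at least four groups. An epoch lasts at least $\tau^{-6}m$ steps, so at least half of the groups take all their samples from a single epoch. In each such group, pair every sample of a step $j$ in the first half with the sample in the same position at step $j+m'$. In coordinate $l$, the coefficients of the two steps differ by
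\begin{equation}\label{diff}
\re\big(\alpha_l\,\Pi_l(t,j+m')\,(z_{j+1}\cdots z_{j+m'}-1)\big).
\end{equation}
In cases G and F, this has modulus $\gtrsim|\alpha_l|$ by Lemma~\ref{response}(1). In case O the last factor is $(1+o(1))(e^{i\sqrt{\nu_l}/20}-1)$. As $j$ runs over half a group, the argument of $\Pi_l(t,j+m')$ sweeps an arc of length between $1/21$ and $1/14$ at nearly constant speed. So \eqref{diff} has modulus $\gtrsim|\alpha_l|$ for at least half of these $j$.

For each $l$ we thus have a deterministic set of $\gtrsim BM$ pairs on which \eqref{diff} is $\gtrsim|\alpha_l|$ in modulus. Discarding some, we may assume that at most $n/2^{r+2}$ of them lie in any epoch.

Call a pair \emph{$l$-active} if its two patterns are sign vectors which differ exactly in coordinate $l$. Reveal the selected pairs for a given $l$ one at a time. At each stage, every sign vector still has at least $n/2^{r+2}$ unrevealed samples in the epoch. So the next pair is $l$-active with conditional probability at least $4^{-r-2}$. Except with probability $re^{-cBM}\le T^{-5}$, there are therefore $\gtrsim BM$ selected $l$-active pairs for every $l$.

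Condition on everything except the order within each active pair. This fixes $X'$, and the orders are independent fair coins. The order within an $l$-active pair affects only $X_l$. Hence the $X_l$ are independent shifted sums of random signs, each with $\gtrsim BM$ coefficients of size $\gtrsim|\alpha_l|/\sqrt{BM}$.

We use the Littlewood--Offord inequality of Erd\H os \cite{Erd}: a sum of random signs having $k$ coefficients of modulus at least $c_0$ lies in a given interval of length $2x$ with probability $O((1+x/c_0)/\sqrt k)$. Since $(BM)^{-1/2}\lesssim\tau^3$, the result follows.
\end{proof}

\section{The hard finite sum}\label{s5}

Call a steady interval \emph{fast} if $m\le\tau^6N/K$. This implies $mB\le\tau^6n$. In this section $I$ is fast, and
\[
J=\{t\in I:\ t\ge t_0+2M_*/\tau\}
\]
has positive weight. In particular $|I|\ge M_*$, so $m\le M\le M_*$.

\subsection{Construction}
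The variables are $u\in\R$, $\zeta\in\R^r$ and $w=(w_v)_{v\in\mathcal V}$, where
\[
\mathcal V=\{v\in\mathbb Z^r:\ 3\le|v|_\infty\le T^{C_1}\}
\]
and $C_1$ is a large constant. Put $\mu=1/(2S)$. We start from $\zeta=0$ and $w=0$. There are two versions.
\begin{itemize}
\item \emph{Noisy version.} Let $s=\sigma/\sqrt r$, $\chi\equiv1$ and $u_0=0$.
\item \emph{Interpolating version}, used only for the last iterate. Let $s=\tau\sqrt{\lambda\mu}$ and $u_0=1$. Let $\chi$ be a fixed smooth function which vanishes near $0$ and equals $1$ on $[1/4,\infty)$.
\end{itemize}
The amplitude of $\zeta$, the cell size, and the height and force of a cell are
\begin{equation}\label{param}
\rho=\frac s{\lambda m}\sqrt{\frac MB},\qquad \delta=\tau^2\rho,\qquad
\Delta=\delta\sqrt{\frac mM},\qquad G=\tau\lambda\Delta=\frac{\tau^3s}{\sqrt{mB}} .
\end{equation}
Fix a smooth $\Psi:\R^r\to[0,1]$ which equals $1$ on $[-1,1]^r$ and vanishes outside $(-2,2)^r$. Fix a smooth convex $h_0$ with $h_0=0$ on $(-\infty,0]$ and $h_0'=1$ on $[1/2,\infty)$, and put $h(x)=G\Delta\,h_0(x/\Delta)$.

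Let $Y=\tau^6sW(J)/\sqrt{2T}$, and let $w_-$ be the negative part of $w$. Put $P(w)=|w_-|^2/(2S)$ for $|w_-|\le Y/2$, and continue it as a $C^1$ function which is affine in $|w_-|$. Then $P$ is convex and $(1/S)$-smooth, and $|\nabla P|\le Y/(2S)$. Moreover $\partial_vP\le0$, with equality if $w_v\ge0$. Define
\begin{align*}
f(u,\zeta,w)&=\frac\mu2u^2+\frac\lambda2\sum_{l=1}^r\nu_l\zeta_l^2
+\sum_{v\in\mathcal V}h\big(w_v+\Delta\Psi(\zeta/\delta-v)\big)+P(w),\\
f_i(u,\zeta,w)&=f(u,\zeta,w)+s\langle e_i,\zeta\rangle\,\chi\big(u^2+\lambda|\zeta|^2/\mu\big).
\end{align*}

\begin{lemma}\label{valid}
This is an instance with $x_*=0$ and $f^*=0$. It has $\sigma_*\le\sigma$ in the noisy version and $\sigma_*=0$ in the interpolating version. Along every run, the coordinate $\zeta_l$ solves \eqref{lin} with $\kappa=\lambda\nu_l$ and
\begin{equation}\label{input}
F_k=s\xi_{k,l}+\phi_{k,l},\qquad|\phi_{k,l}|\lesssim\tau\lambda\delta m/M .
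\end{equation}
\end{lemma}

\begin{proof}
The $f_i$ average to $f\ge0$, and $f(0)=0$. We have $0\le h'\le G$ and $0\le h''\lesssim G/\Delta=\tau\lambda$. At most $5^r$ of the functions $\Psi(\zeta/\delta-v)$ are nonzero near any point.

The Hessian of the sum over $\mathcal V$ has two parts. The part containing $h''$ is positive semidefinite, and has norm $O(\tau\lambda)$ because $\Delta\le\delta$. The part containing $h'$ acts only on $\zeta$, and has norm $O(G\Delta/\delta^2)=O(\tau\lambda)$.

In the noisy version $f_i-f$ is linear. In the interpolating version, put $\zeta'=\sqrt{\lambda/\mu}\,\zeta$. Then $f_i-f=\tau\mu\langle e_i,\zeta'\rangle\chi(u^2+|\zeta'|^2)$, whose Hessian in $(u,\zeta')$ is $O(\tau\mu)$. Thus all indefinite terms are $O(\tau)$ times the quadratic form $\mu u^2+\lambda|\zeta|^2$, and each $f_i$ is convex and $1$-smooth. Also $\nabla f_i(0)$ is $(0,se_i,0)$ or $0$, according to the version.

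In the interpolating version, $\sum_{j<t}H_{tj}\le S$ for $t\le N$. As long as $u_j\ge1/2$, the cutoff equals $1$ and has zero derivative, so $u_t=1-\mu\sum_{j<t}H_{tj}u_j$. By induction $u_t\in[1/2,1]$ for all $t$. Hence the noise is additive along the run in both versions. The remaining force $\phi_k$ comes from the sum over $\mathcal V$, and is $O(G\Delta/\delta)=O(\tau\lambda\delta m/M)$.
\end{proof}

By \eqref{param} and \eqref{input}, $|F_k|\lesssim s$ and $\delta\ge sT^{-2}$. Lemma~\ref{apriori} then bounds $\zeta_t$ and its momentum by $T^C\delta$ along every run, with $C$ independent of $C_1$. We take $C_1=C+1$.

\subsection{The stiff coordinates keep entering new cells}

\begin{lemma}\label{fresh}
There is a choice of $\nu_1,\dots,\nu_r$ for which, with probability at least $1/2$,
\begin{align}
|\zeta_t-\zeta_{t'}|_\infty&\le0.3\,\delta&&\text{for all }t,t'\in J\text{ with }|t-t'|\le\tau^6m,\label{dwell}\\
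|\zeta_t-\zeta_{t'}|_\infty&>3\delta&&\text{for all }t\in J\text{ and }0\le t'\le t-m.\label{new}
\end{align}
\end{lemma}

\begin{proof}
Take the $\nu_l$ independent and uniform on $[1,2]$, and independent of the samples. It suffices to prove the claim on average over them. Define
\begin{equation}\label{tilde}
\tilde\zeta_{t,l}=-\rho\sqrt{B/M}\sum_{t_0\le j<t}\re(\omega_l\Pi_l(t,j))\,\xi_{j,l}.
\end{equation}
For $t\in I$ with $t\ge t_0+M_*/\tau$, Lemma~\ref{response} splits $\zeta_t-\tilde\zeta_t$ into three terms.
\begin{itemize}
\item The state at time $t_0$ contributes at most $T^Ce^{-c/\tau}\delta=o(\delta)$.
\item Since $\sum_j|R(t,j)|\lesssim M/(\lambda m)$, the forces $\phi_j$ contribute $O(\tau\delta)$.
\item The noise weighted by $E(t,j)$ has scale $O(\tau^3\rho)=O(\tau\delta)$. By Lemma~\ref{hoeff} it is at most $\delta/20$, except with probability $Ce^{-c/\tau^2}$.
\end{itemize}
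Hence, with probability $1-o(1)$,
\begin{equation}\label{approx}
|\zeta_t-\tilde\zeta_t|_\infty\le\delta/10\qquad\text{for all }t\in I,\ t\ge t_0+M_*/\tau .
\end{equation}

Next suppose that $0\le t-t'\le\tau^6m$. For $j<t'$ we have $|\Pi_l(t,j)-\Pi_l(t',j)|\lesssim\tau^6|\Pi_l(t',j)|$, and at most $\tau^6m$ further terms occur in $\tilde\zeta_t$. The squared differences of the coefficients thus sum to $O(\tau^6M)$. By Lemma~\ref{hoeff}, with probability $1-o(1)$ all such pairs satisfy $|\tilde\zeta_t-\tilde\zeta_{t'}|_\infty\le\delta/10$. Together with \eqref{approx}, this gives \eqref{dwell}.

For \eqref{new}, first let $t'\le t-M'$. Given \eqref{approx}, failure implies $|\tilde\zeta_t-\zeta_{t'}|_\infty\le4\tau^2\rho$. The vector $\zeta_{t'}$ is determined by the samples before step $t-M'$. Lemma~\ref{small} with $\alpha_l=\omega_l$ therefore bounds the probability of this event by $O(\tau^{2r}+T^{-5})$.

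The remaining range $t-M'<t'\le t-m$ occurs only in case O. There \eqref{approx} applies at both times, and failure implies $|\tilde\zeta_t-\tilde\zeta_{t'}|_\infty\le4\tau^2\rho$. Apply Lemma~\ref{small} at time $t'$, with
\[
\alpha_l=\omega_l\Big(\prod_{t'\le k<t}z_k(\nu_l)-1\Big).
\]
The argument of this product has derivative $\asymp(t-t')/m\ge1$ in $\nu_l$. The set of $\nu_l$ for which it is within $C\tau$ of $2\pi\mathbb Z$ therefore has measure $O(\tau)$. So $\Prob(|\alpha_l|\le\tau)\lesssim\tau$, and
\[
\E\min\{1,\ \tau^3+4\tau^2/|\alpha_l|\}\lesssim\tau .
\]
By independence of the $\nu_l$, the event has probability $O(\tau^r+T^{-5})$. There are at most $T^2$ pairs $(t,t')$ and $\tau^r\le T^{-3}$, so a union bound finishes the proof.
\end{proof}

\subsection{Displacement of the flat coordinates}

\begin{proposition}\label{drift}
If $I$ is fast and $W(J)\ge\tau^7S$, then the instance above, with $\nu_l$ from Lemma~\ref{fresh}, satisfies
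\begin{equation}\label{goal}
\E[f(\bar y)-f^*]\gtrsim\tau^{26}s^2S/T .
\end{equation}
\end{proposition}

\begin{proof}
Work on the event of Lemma~\ref{fresh}. Cut $J$ into blocks of $\lfloor\tau^6m\rfloor+1$ consecutive steps, the last possibly shorter. There are at most $2N/(\tau^6m)$ blocks. Label each block by a lattice point $v$ nearest to $\zeta/\delta$ at its first step. By \eqref{new} with $t'=0$, and the choice of $C_1$, we have $v\in\mathcal V$.

Let $t$ belong to a block with label $v$. By \eqref{dwell}, $|\zeta_t/\delta-v|_\infty\le0.8$, so $\Psi(\zeta_t/\delta-v)=1$. By \eqref{new}, $\Psi(\zeta_{t'}/\delta-v)=0$ for every $t'\le t-m$. By induction, $w_v$ and its gradient component vanish at all those times. Afterwards that component is at most $G$, because $\partial_vP\le0$. So \eqref{H} and \eqref{scales} give
\[
w_{v,t}\ge-G\sum_{t-m<j<t}H_{tj}\ge-CG/\lambda=-C\tau\Delta .
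\]
The argument of $h$ in the term $v$ is thus at least $\Delta/2$, and $h'=G$ there.

The $w$ component of the output is $\bar w=-U-\sum_jW_j\nabla P(w_j)$, where
\[
U_v=\sum_jW_j\,h'\big(w_{v,j}+\Delta\Psi(\zeta_j/\delta-v)\big).
\]
All terms of this sum are nonnegative. Hence $U_v$ is at least $G$ times the total weight of the blocks with label $v$. By the Cauchy--Schwarz inequality and \eqref{param},
\[
|U|^2\ge G^2\sum_{\text{blocks}}W(\text{block})^2\ge G^2W(J)^2\,\frac{\tau^6m}{2N}=Y^2 .
\]
Since $|\sum_jW_j\nabla P(w_j)|\le Y/2$, we obtain $|\bar w_-|\ge Y/2$. Therefore
\[
f(\bar y)\ge P(\bar w)\ge\frac{Y^2}{8S}\ge\frac{\tau^{26}s^2S}{16\,T}.
\]
This holds with probability at least $1/2$, and $f\ge0$ always.
\end{proof}

\section{Choice of the interval}\label{s6}

\subsection{Slow intervals carry little weight}
For a steady interval, put $\eta=a+b\min\{N,1/q\}$.

\begin{lemma}\label{slow}
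If $I$ is steady and not fast, then $W(I)+N\eta\lesssim\tau^{-108}K^2$.
\end{lemma}

\begin{proof}
We have $N/m\le\tau^{-6}K$, $\lambda\ge\tau^{96}$ and $W_j\le H_{Nj}$. In cases O and G, $a\lesssim1/(\lambda m)$ and $b\lesssim1/(\lambda m^2)$. Both quantities are then
\[
\lesssim N(a+bN)\lesssim\lambda^{-1}(N/m+N^2/m^2).
\]
In case F, \eqref{H} gives $H_{Nj}\lesssim a+b/q+bNe^{-cq(t_1-j)}$ for $j\in I$. Summing over $j$, both quantities are $\lesssim N(a+b/q)=N/(\lambda m)$.
\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Proposition~\ref{main}]
It suffices to establish \eqref{goal}. Part (1) then follows from $s^2=\sigma^2/r$, and part (2) from $s^2=\tau^2\lambda/(2S)\ge\tau^{98}/(2S)$. Note that $S\ge\tau^{-200A}K^2$.

\emph{Well damped schedules, and the case $b_k\le A(a_k+q_k)$.}
Partition the steps greedily into maximal steady intervals. There are at most $1+3A\tau^{-3}\log T\le\tau^{-4}$ of them, so one of them satisfies $W(I)\ge\tau^4S$. It is fast by Lemma~\ref{slow}. The set $I\setminus J$ has $O(M_*/\tau)$ steps.

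If the schedule is well damped, then $Q\le2A\tau^{200}S$. By \eqref{scales},
\[
W(I\setminus J)\lesssim Q/(\tau\lambda)\lesssim\tau^{103}S .
\]
Suppose instead that $b_k\le A(a_k+q_k)$ and $S\ge T^{1+\varepsilon}$. Then $d_k\gtrsim b_k$ and $W_k\le1+b_kN$, so
\[
W(I\setminus J)\lesssim N+N/(\tau\lambda)\lesssim\tau^{103}S .
\]
In both cases $W(J)\ge\tau^4S/2$, and Proposition~\ref{drift} applies.

\emph{Schedules with a steady tail.}
Let $I$ consist of the last $\lfloor\tau^3N/(3A)\rfloor$ steps. It is steady, and $|I|\asymp\tau^3N$ because $N\gtrsim\sqrt S$. The coefficients on $[N/2,N)$ are comparable to $a,b,q$. Thus $W_j\lesssim\eta$ there, and
\begin{equation}\label{tail}
S\lesssim N\eta\log T .
\end{equation}
By Lemma~\ref{slow}, $I$ is fast.

Suppose first that $M_*\le\tau^2|I|$. Then $J$ contains the middle third of $I$, where $W_j\gtrsim a+b\min\{|I|,1/q\}\gtrsim\tau^3\eta$. By \eqref{tail}, $W(J)\ge\tau^7S$, and Proposition~\ref{drift} applies.

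Suppose now that $M_*>\tau^2|I|\asymp\tau^5N$. We show that the stiff coordinates alone give the required error. Case F is impossible, since there $M_*=m\le\tau^6N$.
\begin{itemize}
\item In case O, $\lambda\rho^2=s^2bM/B$ and $M\gtrsim\tau^5N$. Also $a\le bm$, so $\eta\lesssim bN$.
\item In case G, $\lambda\rho^2=s^2a/B$. Also $b/a\lesssim\tau^{-5}/N$, so $\eta\lesssim\tau^{-5}a$.
\end{itemize}
In both cases $m\le M\le|I|$, and \eqref{tail} gives
\[
\lambda\rho^2\gtrsim\tau^5s^2\eta/B\gtrsim\tau^6s^2S/T .
\]
Use the instance of Section~\ref{s5} with all $\nu_l=1$, and with the variable $w$, the sum over $\mathcal V$ and $P$ deleted. Lemma~\ref{valid} holds with $\phi=0$.

By Lemma~\ref{response}, $\zeta_N$ is the sum of three terms: a vector determined by the samples before $I$, the vector $\tilde\zeta_N$ of \eqref{tilde}, and the noise weighted by $E(N,j)$. By Lemma~\ref{hoeff}, the last term is at most $\tau^2\rho$ with probability $1-o(1)$. Lemma~\ref{small} with $t=N$ then shows that $|\zeta_N|_\infty>\tau\rho$ with probability $1-o(1)$. On this event
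\[
f(y_N)\ge\lambda\tau^2\rho^2/2\gtrsim\tau^8s^2S/T,
\]
which proves \eqref{goal}.
\end{proof}

\begin{remark}
Without momentum, $K^2$ can be replaced by $K$. If $b\equiv0$, then $Q\le2$ and only case F occurs, where the proof of Lemma~\ref{slow} gives $W(I)\lesssim\tau^{-102}K$. The argument for well damped schedules then needs only $S\ge T^\varepsilon K$. Hence reshuffled SGD, with any tame learning rates and any deterministic weighted average as output, has worst case expected error at least $cT^{-\varepsilon}\min\{LD^2/K,\ \sigma D/\sqrt T\}$. This is a convex counterpart, for variable learning rates, of the constant rate result in \cite{SS21}.
\end{remark}

\end{document}
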